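# Rule-Independent Delay Bounds for Selfish Flow Allocation under Bounded Wormhole Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wormhole lets an adversary manipulate the delays on which a networked control system bases its routing. Lee, Clark, Bushnell, and Poovendran showed that one flow allocation rule converges to Wardrop equilibrium when every link delay is a strictly increasing function of the link's load. In this paper, each link has a continuous nondecreasing nominal delay, and the adversary adds arbitrary time-varying signals that change path delay differences by at most $\varepsilon$. Sources may move flow in any order and at any speed, provided that they never move it to a path that appears slower. We prove that the nominal link delays always stay within $C(\gamma_0+\varepsilon)$ of their equilibrium values, where $\gamma_0$ is the initial violation of the Wardrop condition. If the sources abandon persistently slower paths, the asymptotic deviation is at most $C\varepsilon$. The constant depends only on the number $L$ of links, and not on the delay functions, the traffic, or the rule. The proof gives no explicit value for $C$, and we show that $C\ge 2^{L-2}$.

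## I. Introduction

A control loop that is closed over a wireless network needs its packets to meet deadlines. In a wormhole attack [2], an adversary attracts traffic to a tunnel and then delays it. The sources react by rerouting, which changes the load on valid links. A small manipulation can therefore affect loops whose packets never enter the tunnel.

Lee, Clark, Bushnell, and Poovendran [1] modeled this interaction as a feedback loop of passive systems. Their main convergence theorem concerns a rule that drains each path at a rate equal to its excess delay. It states that the rule reaches Wardrop equilibrium if all link delays are strictly increasing in the load. Their results on out-of-band, in-band, and joint wormholes are built on it.

An adversary need not follow a fixed delay curve, however, and the sources need not share a rule or a clock. Convergence also does not limit the delays along the way. Estimates obtained from the storage function deteriorate as the delay curves become steeper, and steep curves are typical of links near capacity.

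In this paper, we address these issues for networks whose nominal link delays are continuous nondecreasing functions of their own loads. The adversary may distort delay differences by at most $\varepsilon$, and flow may move in any manner toward paths that appear no slower. Our contributions are as follows.

- We bound the deviation of the nominal delays from equilibrium, at all times, by a multiple of $\varepsilon$ plus the initial Wardrop gap. The multiple depends only on the number of links.
- We prove that these delays eventually vary by $O(\varepsilon)$. If persistently slower paths are abandoned, they settle within $O(\varepsilon)$ of equilibrium. This covers the rule of [1], the Smith and best response rules, and the replicator rule with positive initial flows.
- For the rule of [1], we obtain an $O(1/t)$ transient that is uniform over delay functions and initial allocations.
- We show that the constant grows at least exponentially with the number of links, and that passivity alone does not give a uniform transient bound.

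Section II reviews related work, and Section III gives the model. Section IV develops bounds for link load dynamics. Section V proves the main theorem. Section VI contains examples, and Section VII concludes. Appendix A gives background, and Appendix B proves the central lemma.

## II. Related Work

Wardrop equilibria minimize the potential of Beckmann et al. [3], which is a Lyapunov function for a large class of adjustment rules [4]. Passivity was applied to flow control in [5] and to population games in [6]. Counterclockwise dissipativity gives convergence for a broad cone of rules and dynamic payoffs [7], and Jeng and Martins [8] recently obtained rule-independent Lyapunov functions in that setting. The results of [7], [8] allow more general rules than ours, but require a dissipative payoff mechanism. They do not cover arbitrary persistent disturbances, and their transient bounds depend on the potential.

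Robustness has been studied for particular rules. Fan, Arcak, and Wen [9] treat primal and dual flow control. Sontag [10] proves input-to-state stability of gradient flows, with gains that depend on the objective. Chen, Kizilkale, and Arcak [11] treat best response dynamics under cost disturbances with bounded derivative. We know of no earlier bound that is uniform over both the delay functions and the rule.

Two special cases of Proposition IV.3 have a history outside routing. For $f(z)=z$, it is a continuous-time relative of Meshulam's theorem that successive projections onto finitely many affine subspaces stay bounded [12]. For $f_l=\log$, it is a confinement statement of the kind sought for mass-action systems and toric differential inclusions. The planar case was treated in [13], and Craciun [14] proposed a construction in all dimensions in his work on the global attractor conjecture. We claim no priority for the logarithmic case. Our bound covers all continuous nondecreasing functions with a single constant.

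Lemma IV.1 uses finitely many slopes, each accurate to within its own prescribed tolerance. We recall this device from recent work on the logarithmic case; we cannot supply a confirmed reference, and do not claim it. Finding fixed points of discontinuous maps by maximizing a potential is also a known idea [15]. Our proof combines it with the gauge partitions of integration theory [16].

## III. Preliminaries

We write $\|\cdot\|$ for the maximum norm. A map $f:\mathbb R^L\to\mathbb R^L$ is *admissible* if $f(z)=(f_1(z_1),\dots,f_L(z_L))$ with every $f_l$ continuous and nondecreasing.

### A. Network Model

There are $L$ links and finitely many sources. Source $i$ divides a rate $\rho_i>0$ among a finite set $\mathcal P_i$ of paths, each regarded as a set of links. An allocation is a vector $r\ge0$ with $\sum_{P\in\mathcal P_i}r_P=\rho_i$ for all $i$. The link loads are $z=Ar$, where $A$ is the link-path incidence matrix.

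The nominal link delays are $g=f(z)$ for an admissible $f$, and the nominal delay of path $P$ is $q_P=\sum_{l\in P}g_l$. Throughout, $P$ and $P'$ denote paths of the same source. The *Wardrop gap* is
$$\gamma(r)=\max\{q_P-q_{P'}: r_P>0\}.$$
An allocation is a Wardrop equilibrium if $\gamma(r)=0$. Equilibria exist, since they are the minimizers of the convex potential $\Phi(r)=\sum_l\int_0^{z_l}f_l(u)\,du$ [3]. We fix an equilibrium $r^*$, with delays $g^*$ and $q^*$.

### B. Adversary Model

The sources observe $p_P(t)=q_P(t)+e_P(t)$. We assume only that $e$ is measurable and
$$|e_P(t)-e_{P'}(t)|\le\varepsilon. \tag{1}$$
The signal may depend on the entire history and be coordinated among several wormholes. Any part of a wormhole or mitigation delay that is a continuous nondecreasing function of the link's load can be included in $f$, however steep it is. Everything else, including any jumps, counts toward $e$.

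### C. Flow Allocation Model

A *trajectory* is a locally absolutely continuous curve of allocations, defined for $t\ge0$, with
$$\dot r=\sum_{P,P'}\lambda_{PP'}(t)(\mathbf 1_{P'}-\mathbf 1_P).$$
Here $\mathbf 1_P$ is a unit vector, and the transfer rates $\lambda_{PP'}\ge0$ are locally integrable.

**Definition III.1.** A trajectory is *$\varepsilon$-selfish* if, for almost every $t$, $\lambda_{PP'}(t)>0$ implies $r_P(t)>0$ and $q_{P'}(t)\le q_P(t)+\varepsilon$.

This permits the sources to do nothing, so reaching equilibrium requires a second condition.

**Definition III.2.** A trajectory is *$\varepsilon$-responsive* if the following holds for every $\eta>0$ and every division of a source's paths into two nonempty groups, fast and slow. If, for all large $t$, each slow nominal delay exceeds each fast one by at least $\varepsilon+\eta$, then the flow on the slow group tends to zero.

Let $\alpha(t)$ be a measurable probability vector supported on the paths of a source with least observed delay $p_{\min}$. Consider these rules.

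| Rule | $\lambda_{PP'}$ |
|---|---|
| Lee et al. [1] | $(p_P-p_{\min})\alpha_{P'}$ if $r_P>0$, and $0$ otherwise |
| Smith [17] | $r_P(p_P-p_{P'})^+$ |
| Best response | $r_P\alpha_{P'}$ |
| Replicator, with positive initial flows | $r_Pr_{P'}(p_P-p_{P'})^+$ |

**Proposition III.3.** Assume (1). Let each source $i$ use one of these rules, multiplied by a locally integrable gain $k_i(t)\ge0$ with $\int_0^\infty k_i=\infty$. Then every resulting trajectory is $\varepsilon$-selfish and $\varepsilon$-responsive.

*Proof.* A positive transfer requires $r_P>0$ and $p_{P'}\le p_P$, so selfishness follows from (1).

For a division as in Definition III.2, let $x$ be the slow flow. Eventually every slow path appears slower than every fast path by at least $\eta$. From then on the slow group receives nothing. While $x>0$, the four rules give $\dot x\le-k_i\eta$, $\dot x\le-k_i\eta x$, $\dot x\le-k_ix$, and $\dot x\le-k_i\eta x(\rho_i-x)$, respectively. In the last case $x<\rho_i$ at all finite times, because bounded delay differences keep every flow positive. Hence $x\to0$ in each case. ∎

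## IV. Proposed Framework for Link Load Dynamics

In this section, we study loads that move along a finite set of directions $\mathcal D\subset\mathbb R^L$. We first find a suitable supporting hyperplane for an arbitrary compact set of loads. We then apply it to the past of a trajectory and to its limit set.

### A. Selection of a Supporting Hyperplane

**Lemma IV.1.** Let $E:[-1,1]^L\setminus\{0\}\to(0,\infty)$ be any function. There is a finite set $\Theta\subset[-1,1]^L\setminus\{0\}$ with the following property. For every nonempty compact $K\subset\mathbb R^L$ and admissible $f$ with $\max_K\|f\|=1$, some $\theta\in\Theta$ satisfies
$$\|f(z)-\theta\|<E(\theta)$$
at every maximizer $z$ of $\theta\cdot z$ over $K$.

The proof is in Appendix B. All uniformity in this paper comes from the fact that $\Theta$ is chosen before $K$ and $f$.

**Corollary IV.2.** There is $c=c(\mathcal D)\in(0,1/2]$ with the following property. If $K$ is nonempty and compact, $f$ is admissible, and $M=\max_K\|f\|>0$, then there is $\theta\in\mathbb R^L$ such that every maximizer $z$ of $\theta\cdot z$ over $K$ satisfies

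1. $\|f(z)\|>cM$;
2. $\|f(z)-\theta\|<M/2$;
3. $d\cdot f(z)>cM$ for every $d\in\mathcal D$ with $d\cdot\theta>0$.

*Proof.* Let $E(\theta)$ be the minimum of $\|\theta\|/2$ and the numbers $d\cdot\theta/(2\|d\|_1)$ over $d\in\mathcal D$ with $d\cdot\theta>0$. Obtain $\Theta$ from Lemma IV.1. Let $c$ be the least positive number of the form $\|\theta\|/2$ or $d\cdot\theta/2$, with $\theta\in\Theta$ and $d\in\mathcal D$. Apply the lemma to $f/M$ and multiply the resulting vector by $M$. All three properties follow from the triangle inequality. ∎

### B. Transient and Asymptotic Bounds

Let $f$ be admissible and $\varepsilon\ge0$. A locally absolutely continuous curve $z$ is an *$\varepsilon$-descent curve* for $f$ if $\dot z=\sum_{d\in\mathcal D}\lambda_d(t)d$, where the $\lambda_d\ge0$ are locally integrable and, almost everywhere,
$$\lambda_d(t)>0\quad\Longrightarrow\quad d\cdot f(z(t))\le\varepsilon. \tag{2}$$

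**Proposition IV.3.** Every $\varepsilon$-descent curve on $[0,T]$ satisfies
$$\max_{0\le t\le T}\|f(z(t))\|\le c^{-1}\max\{\|f(z(0))\|,\varepsilon\}.$$

*Proof.* Let $M$ be the left side, and suppose that $cM>\max\{\|f(z(0))\|,\varepsilon\}$. Apply Corollary IV.2 to $K=z([0,T])$. Let $\tau$ be the first time at which $\theta\cdot z(t)$ attains its maximum. Property 1 gives $\tau>0$.

By property 3 and continuity, there is an interval $[\tau',\tau]$ with $\tau'<\tau$ on which $d\cdot f(z(t))>\varepsilon$ whenever $d\cdot\theta>0$. By (2), those directions are unused on this interval. Hence $\theta\cdot z(\tau')\ge\theta\cdot z(\tau)$, contrary to the choice of $\tau$. ∎

**Proposition IV.4.** Every bounded $\varepsilon$-descent curve on $[0,\infty)$ satisfies
$$\limsup_{s,t\to\infty}\|f(z(t))-f(z(s))\|\le2\varepsilon/c.$$

*Proof.* Let $\Omega$ be the compact set of limit points of $z(t)$ as $t\to\infty$. Let $\mathcal D_\infty$ consist of the directions with $\int_0^\infty\lambda_d=\infty$, and let $W$ be its orthogonal complement. Choose $w\in W$ to minimize
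$$M=\max_{z\in\Omega}\|f(z)-w\|.$$
It suffices to prove $cM\le\varepsilon$. Suppose otherwise. Apply Corollary IV.2 to $\Omega$ and $f-w$, and put $\sigma=\max_\Omega\theta\cdot z$.

There are $\eta>0$ and $t_0$ such that, whenever $t\ge t_0$ and $\theta\cdot z(t)\ge\sigma-\eta$,
$$d\cdot f(z(t))>\varepsilon\quad\text{for all }d\in\mathcal D_\infty\text{ with }d\cdot\theta>0. \tag{3}$$
Otherwise a sequence of violations would accumulate at a maximizer in $\Omega$. This would contradict property 3, since $d\cdot w=0$.

Set $v(t)=\max\{\theta\cdot z(t),\sigma-\eta\}$. By (2) and (3), for almost every $t\ge t_0$,
$$\dot v(t)\le\sum_{d\notin\mathcal D_\infty}\lambda_d(t)\,|d\cdot\theta|.$$
The right side is integrable and $v$ is bounded, so $v$ converges. Its upper limit is $\sigma$. Thus $\theta\cdot z(t)\to\sigma$, every point of $\Omega$ is a maximizer, and (3) holds for all large $t$.

Each $d\in\mathcal D_\infty$ is used at arbitrarily late times, so $d\cdot\theta\le0$. A strict inequality for one such $d$ would force $\theta\cdot z(t)\to-\infty$. Hence $\theta\in W$. Property 2 now gives $\max_\Omega\|f-(w+\theta)\|<M/2$, contrary to the choice of $w$. ∎

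## V. Steady-State and Stability Analysis

We now take $\mathcal D=\{-1,0,1\}^L$, so that $c$ depends only on $L$. A transfer from $P$ to $P'$ moves the loads along $d=A(\mathbf 1_{P'}-\mathbf 1_P)\in\mathcal D$, and $d\cdot g=q_{P'}-q_P$. The loads of an $\varepsilon$-selfish trajectory therefore form a bounded $\varepsilon$-descent curve.

### A. Delays at an Approximate Equilibrium

We first need a static error bound in the spirit of Hoffman [18].

**Lemma V.1.** There is $\kappa=\kappa(L)\ge1$ such that $\|f(Ar)-g^*\|\le\kappa\gamma(r)$ for every allocation $r$. In particular, all equilibria have the same link delays.

*Proof.* Put $h=f(Ar)-g^*$, and let $s$ be its sign vector. Write $r-r^*$ as a nonnegative combination of vectors $\mathbf 1_P-\mathbf 1_{P'}$ with $r_P>r_P^*$ and $r_{P'}<r_{P'}^*$. Let $\mathcal D'\subset\mathcal D$ be the set of their images under $A$. Since $r_P>0$ and $r^*_{P'}>0$, every $d\in\mathcal D'$ satisfies
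$$d\cdot h=(q_P-q_{P'})-(q_P^*-q_{P'}^*)\le\gamma(r).$$
By monotonicity of $f$, the vector $v=A(r-r^*)$ in the cone generated by $\mathcal D'$ has $s_lv_l>0$ whenever $s_l\ne0$.

Only finitely many pairs $(\mathcal D',s)$ admit such a vector. For each pair, fix coefficients $\mu_d\ge0$, $d\in\mathcal D'$, with $s_l(\sum_d\mu_dd)_l\ge1$ whenever $s_l\ne0$. Let $\kappa\ge1$ bound all the sums $\sum_d\mu_d$. Then
$$\|h\|\le\|h\|_1\le\sum_d\mu_d\,d\cdot h\le\kappa\gamma(r).\qquad∎$$

### B. Main Theorem

**Theorem V.2.** For every $L$ there is a constant $C$ with the following property. In any network with $L$ links and admissible nominal delays, and for any $\varepsilon\ge0$, every $\varepsilon$-selfish trajectory satisfies:

(a) For all $t\ge0$,
$$\max\{\gamma(r(t)),\,\|g(t)-g^*\|\}\le C\big(\gamma(r(0))+\varepsilon\big).$$

(b) $\limsup_{s,t\to\infty}\|g(t)-g(s)\|\le C\varepsilon$.

(c) If the trajectory is also $\varepsilon$-responsive, then every limit point $\bar r$ of $r(t)$ as $t\to\infty$ has $\gamma(\bar r)\le C\varepsilon$, and
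$$\limsup_{t\to\infty}\|g(t)-g^*\|\le C\varepsilon.$$

*Proof.* (a) Put $h=g-g^*$ and $\nu_P=q_P^*-\min_{P'}q_{P'}^*\ge0$. Then
$$\big|(q_P-q_{P'})-(\nu_P-\nu_{P'})\big|\le L\|h\|. \tag{4}$$
Fix $b>\gamma(r(0))+\varepsilon$, and let $b_0=(1+L\kappa)b$. Lemma V.1 gives $\|h(0)\|\le\kappa b$. By (4), every path used at time zero has $\nu_P\le b_0$.

Let $\Lambda=2+3L/c$. Each $\nu_P$ has the form $d\cdot g^*$ with $d\in\mathcal D$, so these numbers take at most $3^L$ values. Hence, for some $B=b_0\Lambda^k$ with $0\le k\le3^L$, none lies in $(B,\Lambda B]$. Call a path *low* if $\nu_P\le B$, and *high* otherwise.

Initially $\|h\|\le B<3B/c$. Suppose that $\|h\|$ first reaches $3B/c$ at time $T$. By (4), a transfer from a low path $P$ to $P'$ during $[0,T]$ requires
$$\nu_{P'}\le B+\varepsilon+3LB/c\le\Lambda B,$$
so $P'$ is low. The high paths start empty and therefore remain empty.

Every transfer during $[0,T]$ thus starts from a low path, and its direction $d$ satisfies
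$$d\cdot h=(q_{P'}-q_P)-\nu_{P'}+\nu_P\le\varepsilon+B\le2B.$$
So $z$ is a $2B$-descent curve for the admissible map $f-g^*$. Proposition IV.3 gives $\|h(T)\|\le2B/c$, a contradiction.

Consequently $\|h\|<3B/c$ at all times, and only low paths are ever used. By (4), $\gamma(r(t))\le B+3LB/c$. Letting $b$ decrease to $\gamma(r(0))+\varepsilon$ proves (a).

(b) This is Proposition IV.4.

(c) Let $\bar q$ be the path delays at $\bar r$. By Proposition IV.4,
$$\limsup_{t\to\infty}\big|(q_P(t)-q_{P'}(t))-(\bar q_P-\bar q_{P'})\big|\le2L\varepsilon/c.$$
For each source, sort the distinct values of $\bar q_P$; there are at most $2^L$. If two consecutive values differ by more than $(1+2L/c)\varepsilon$, Definition III.2 applies to the division between them. The paths above that division then carry no flow at $\bar r$. Hence
$$\gamma(\bar r)\le2^L(1+2L/c)\varepsilon.$$
Lemma V.1 bounds $\|f(A\bar r)-g^*\|$ at every limit point. Compactness of the set of allocations completes the proof. ∎

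In particular, if the network starts at equilibrium, no used path ever has a nominal delay more than $(L+1)C\varepsilon$ above the equilibrium delay of its source. This holds even if the adversary chooses the order and speed of the transfers.

### C. Consequences for the Wormhole Models

**Corollary V.3.** In the setting of Proposition III.3, suppose that $e_P(t)-e_{P'}(t)\to0$ for all $P,P'$. Then $g(t)\to g^*$, and $r(t)$ approaches the set of Wardrop equilibria. If every $f_l$ is strictly increasing, the link loads converge.

*Proof.* For each $\varepsilon>0$, apply Proposition III.3 and Theorem V.2(c) to a sufficiently late part of the trajectory. If the $f_l$ are strictly increasing, $g^*$ determines the loads. ∎

With $e=0$ and continuous delays, this recovers the convergence theorem of [1]. That theorem is phrased in terms of a unique equilibrium allocation, and $r(t)$ converges to it whenever there is one. Strictly increasing delays guarantee uniqueness only of the link loads, as two sources sharing two identical parallel links show.

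The corollary also covers the in-band delay of [1], which is a load-dependent delay multiplied by a nonincreasing tunnel length $\beta(t)\ge0$. We use $\lim_t\beta(t)$ in the nominal delay and place the vanishing remainder in $e$.

For the rule of [1], we also obtain a rate.

**Corollary V.4.** Assume (1), and let all sources use the rule of [1] with unit gain. Let $m$ be the total number of paths and $R=\sum_i\rho_i$. For every initial allocation and $t>0$,
$$\max\{\gamma(r(t)),\,\|g(t)-g^*\|\}\le C\left(\frac{4R}{t}+6\sqrt m\,\varepsilon\right).$$

*Proof.* Let $y_P=q_P-\min_{P'}q_{P'}$ on used paths, and $y_P=0$ elsewhere. Put $Y=\|y\|_2$, $a=\sqrt m\,\varepsilon$, and $V=\Phi(r)-\Phi(r^*)$. Convexity gives $V\le r\cdot y\le RY$.

The outflow $o_P$ from path $P$ differs from $y_P$ by at most $\varepsilon$. It goes to paths whose nominal delays are within $\varepsilon$ of the minimum. Thus
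$$\dot V\le-\sum_Po_P(y_P-\varepsilon)\le-Y^2+2aY+a^2.$$
Suppose that $Y>b:=\max\{5a,4R/t\}$ throughout $[0,t]$. Then $\dot V\le-Y^2/2\le-V^2/(2R^2)$, so $V(t/2)\le4R^2/t$. It follows that $V(t)<4R^2/t-b^2t/4\le0$, which is impossible. Hence $\gamma(r(s))\le Y(s)\le b$ at some $s\le t$. Apply Theorem V.2(a) from time $s$. ∎

## VI. Analytical Examples

We now examine the size of the constant and the role of the assumptions. Every source in this section has rate $2$.

### A. Exponential Amplification by One Wormhole

Let $L\ge2$, and let link $1$ be a wormhole with $f_1\equiv1$. For $j=2,\dots,L$, source $j$ has the paths $\{j\}$ and $\{1,\dots,j-1\}$. Let $z^*$ be the loads when all sources split equally, and set $f_l(u)=2^{l-2}u/z_l^*$ for $l\ge2$. The equal split is an equilibrium.

Now let the wormhole add a constant delay $\varepsilon$. The affine map from the splits to $(z_2,\dots,z_L)$ is triangular with unit diagonal. For small $\varepsilon$, some positive allocation therefore has $z_l=(1+\varepsilon)z_l^*$ for all $l\ge2$. Each source observes equal delays there, so all four rules are at rest. Since $g_L-g_L^*=2^{L-2}\varepsilon$, Theorem V.2(c) requires $C\ge2^{L-2}$.

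### B. Decrease of the Storage Function

Consider two sources, each with two private links. Let $1+x_i$ be the flow on the first link of source $i$. Give the first source constant delays $1+\eta$ and $1$. Give the second source delays $\beta u$ and $\beta$, where $u$ is the load and $\beta>\eta>0$. Up to a constant, $\Phi=\eta x_1+\beta x_2^2/2$.

Along $x(t)=(-t,\,t\sqrt{\eta/\beta})$ for $0\le t\le1$, the potential strictly decreases. The gap nevertheless grows from $\eta$ to $\sqrt{\beta\eta}$. Since $\beta$ is arbitrary, decrease of $\Phi$ cannot replace selfishness in Theorem V.2(a).

### C. Passive Delays That Couple Different Links

On the same four links, let the delay differences of the two sources be the gradient of $\frac12(Nx_1+x_2)^2$, with $N>0$. These delays have a convex storage function but are not admissible.

Start at the equilibrium $x=0$ and let source $1$ pause. Add a delay $\varepsilon\in(0,1)$ to the second path of source $2$, which follows the rule of [1]. Then $\dot x_2=\varepsilon-x_2$, and at time $1$ the gap of source $1$ exceeds $N\varepsilon/2$. Thus Theorem V.2(a) does not extend to general convex potentials.

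## VII. Conclusion

We studied selfish flow allocation under bounded adversarial distortion of continuous nondecreasing link delays. The transient deviation is linear in the distortion and the initial gap. For responsive sources, the asymptotic deviation is linear in the distortion alone. Both constants depend only on the number of links. Finding an explicit upper bound on $C$, and deciding whether it is singly exponential in $L$, remain open.

## Appendix A: Background on Gauges and Ultrafilters

Let $I=[-1,1]$. A *gauge* is any function $\delta:I\to(0,\infty)$. Cousin's lemma [16] states that there are a partition $-1=s_0<\dots<s_n=1$ and points $\tau_i$ with
$$\tau_i\in[s_{i-1},s_i]\subset(\tau_i-\delta(\tau_i),\tau_i+\delta(\tau_i)).$$

A *$\delta$-quantizer* is a nondecreasing map $Q:I\to I$ with finitely many values such that
$$|Q(s)-s|<\delta(Q(s))\quad\text{for all }s\in I.$$
One exists for every gauge: take $Q=\tau_i$ on $[s_{i-1},s_i)$ and $Q(1)=\tau_n$. If $\delta'\le\delta$, every $\delta'$-quantizer is a $\delta$-quantizer.

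We say that $\delta$ *pins* $a\in I$ if $\delta(\tau)\le|\tau-a|/2$ for all $\tau\ne a$. Every $\delta$-quantizer then equals $a$ on a neighborhood of $a$ in $I$. Indeed, $Q(s)=\tau\ne a$ implies $|s-a|>|\tau-a|/2$, and $Q$ has finitely many values. Any gauge can be decreased so as to pin finitely many given points.

A family of subsets of a set $J$ with the finite intersection property extends to an ultrafilter. We say that a statement holds for *almost all* $j\in J$ if it holds on a member of the ultrafilter. Finitely many such statements hold simultaneously for almost all $j$, and in particular for some $j$. Every family of points in a compact subset of $\mathbb R^L$, indexed by $J$, has a limit along the ultrafilter.

## Appendix B: Proof of Lemma IV.1

We assume that the lemma fails and construct a preorder that contradicts Zorn's lemma.

Let $J$ be the collection of finite subsets of $I^L\setminus\{0\}$. For each $j\in J$, choose a pair $(K^j,f^j)$ for which $\Theta=j$ fails. Truncating each $f_l^j$ to take values in $I$ changes nothing on $K^j$, so we do this.

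For each $\theta\in I^L$, choose a maximizer $y_\theta^j$ of $\theta\cdot z$ over $K^j$. If $\theta\in j$, choose it with $\|f^j(y_\theta^j)-\theta\|\ge E(\theta)$. If $\theta=0$, every point is a maximizer, and we choose it with $\|f^j(y_0^j)\|=1$.

Take an ultrafilter on $J$ that contains $\{j:\theta\in j\}$ for every $\theta\ne0$. For $x=(x^j)$ in $X=\prod_jK^j$, let $\pi(x)\in I^L$ be the limit of $f^j(x^j)$ along the ultrafilter. Our choices give
$$\pi(y_\theta)\ne\theta\quad\text{for every }\theta\in I^L. \tag{5}$$

For a tuple $Q=(Q_1,\dots,Q_L)$ of quantizers and $x\in X$, define
$$F_Q^j(x)=\sum_l\int_0^{x_l^j}Q_l(f_l^j(u))\,du.$$
If $Q_l(f_l^j(x_l^j))=\theta_l$ for every $l$, then
$$F_Q^j(y_\theta)-F_Q^j(x)=\theta\cdot(y_\theta^j-x^j)+\sum_l\int_{x_l^j}^{y_{\theta,l}^j}\big(Q_l(f_l^j(u))-\theta_l\big)\,du\ \ge0. \tag{6}$$
The first term is nonnegative by the choice of $y_\theta^j$. Each oriented integral is nonnegative because $Q_l\circ f_l^j$ is nondecreasing.

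Write $x\preceq y$ if there is a gauge $\delta$ such that, for each tuple $Q$ of $\delta$-quantizers,
$$F_Q^j(x)\le F_Q^j(y)\quad\text{for almost all }j.$$
The exceptional set of indices may depend on $Q$. We call $\delta$ a *witness*. Any smaller gauge is also a witness, so taking the minimum of two witnesses proves transitivity. Thus $\preceq$ is a preorder.

**Step 1: No element is maximal.** Given $x$, put $\theta=\pi(x)$ and $\theta'=\pi(y_\theta)$. By (5), $\theta_l'\ne\theta_l$ for some $l$. Let $\delta$ pin all coordinates of $\theta$ and $\theta'$, and let $Q$ be a tuple of $\delta$-quantizers.

For almost all $j$, identity (6) applies. By continuity of $f_l^j$, also $Q_l\circ f_l^j=\theta_l'$ on a neighborhood of $y_{\theta,l}^j$ for almost all $j$. The $l$th integral in (6) is then strictly positive. Hence $x\preceq y_\theta$. The strict inequality also holds for every gauge smaller than $\delta$, so $y_\theta\preceq x$ is impossible.

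**Step 2: If $x_1\preceq x_2\preceq\cdots$ and $\pi(x_k)\to\theta$, then $x_1\preceq y_\theta$.** By transitivity we may pass to a subsequence. We therefore assume that each coordinate of $\pi(x_k)$ is constant, strictly increasing, or strictly decreasing in $k$. Choose a witness $\delta_k$ for $x_k\preceq x_{k+1}$ that pins all coordinates of $\pi(x_k)$ and $\pi(x_{k+1})$.

*Claim.* For each $l$, there is a gauge $\delta^l$ that pins $\theta_l$ and has the following property. For every $\delta^l$-quantizer $Q_l$ and every $k$, some $\delta_k$-quantizer $Q_l'$ satisfies
$$\int_{x_{k,l}^j}^{x_{k+1,l}^j}Q_l(f_l^j(u))\,du\ \ge\ \int_{x_{k,l}^j}^{x_{k+1,l}^j}Q_l'(f_l^j(u))\,du \tag{7}$$
for almost all $j$.

To prove the claim, write $a_k=\pi(x_k)_l$ and $a=\theta_l$. If $a_k=a$ for all $k$, take any gauge that pins $a$ and any $\delta_k$-quantizer $Q_l'$. Both quantizers equal $a$ near $a$, so (7) is an equality for almost all $j$.

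Suppose next that $a_k$ increases strictly to $a$. Choose $\delta^l$ such that

- $\delta^l(\tau)\le|\tau-b|/2$ whenever $\tau\ne a$ and $b\in\{a,a_1,a_2,\dots\}\setminus\{\tau\}$;
- $\delta^l\le\delta_k$ on $[a_k,a_{k+1}]$ for every $k$.

A positive function with these properties exists, since the $a_k$ accumulate only at $a$ and each point lies in at most two of the intervals. It pins $a$. By the pinning argument of Appendix A, a $\delta^l$-quantizer $Q_l$ can take only the values $a_k$ and $a$ near $a_k$. In particular,
$$Q_l\ge a_k\quad\text{on a neighborhood of }a_k,\text{ for every }k. \tag{8}$$

Fix $k$, take any $\delta_k$-quantizer $S$, and define
$$Q_l'=\begin{cases}\min\{Q_l,S\}&\text{on }[a_k,a_{k+1}],\\ S&\text{elsewhere.}\end{cases}$$
The map $S$ equals $a_k$ near $a_k$ and equals $a_{k+1}$ near $a_{k+1}$. Together with (8), this shows that $Q_l'$ maps $[a_k,a_{k+1}]$ into itself and is nondecreasing on $I$. Since $\delta^l\le\delta_k$ on that interval, $Q_l'$ is a $\delta_k$-quantizer. Applying (8) at both endpoints also gives $Q_l'\le Q_l$ on a neighborhood of $[a_k,a_{k+1}]$.

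For almost all $j$, we have $x_{k,l}^j<x_{k+1,l}^j$, and $f_l^j$ maps the interval between them into this neighborhood. This proves (7). The decreasing case is symmetric: we use $\max\{Q_l,S\}$, obtain $Q_l'\ge Q_l$, and integrate over a negatively oriented interval. The claim follows.

Now put $\delta=\min_l\delta^l$, and let $Q$ be any tuple of $\delta$-quantizers. For each $k$, sum (7) over $l$ and use the witness $\delta_k$. This gives
$$F_Q^j(x_{k+1})-F_Q^j(x_k)\ \ge\ F_{Q'}^j(x_{k+1})-F_{Q'}^j(x_k)\ \ge0 \tag{9}$$
for almost all $j$.

Each $Q_l$ equals $\theta_l$ on an open neighborhood of $\theta_l$ in $I$. Choose $n$ so large that every coordinate of $\pi(x_n)$ lies in the corresponding neighborhood. Then (6) applies to $x_n$ for almost all $j$. Combining it with the finitely many inequalities (9) for $k<n$ yields
$$F_Q^j(x_1)\le F_Q^j(x_n)\le F_Q^j(y_\theta)$$
for almost all $j$. Thus $\delta$ witnesses $x_1\preceq y_\theta$.

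**Step 3: Every nonempty chain has an upper bound.** Let $\mathcal C\subset X$ be such a chain. For $x\in\mathcal C$, let $Z_x$ be the closure of $\{\pi(y):y\in\mathcal C,\ x\preceq y\}$. These sets are nonempty, compact, and totally ordered by inclusion, so they have a common point $\theta$.

Given $x_1\in\mathcal C$, choose successively $x_{k+1}\in\mathcal C$ with $x_k\preceq x_{k+1}$ and $\|\pi(x_{k+1})-\theta\|<1/k$. Step 2 gives $x_1\preceq y_\theta$. Since $x_1$ was arbitrary, $y_\theta$ is an upper bound for $\mathcal C$.

By Zorn's lemma, some $x\in X$ has the property that $x\preceq y$ implies $y\preceq x$. This contradicts Step 1. ∎
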